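# Approximate Order Statistics in Markov Networks with Arbitrary Univariate Potentials: A Dichotomy, and Optimality of Enumeration under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the r-th most probable assignment of a Markov network can be found, at least approximately, without listing the r best assignments. Fix a finite set Γ of non-negative rational potentials over a finite domain. Consider networks of arbitrary topology built from Γ and from arbitrary univariate potentials. We prove a dichotomy with a decidable criterion. If Γ meets the criterion, a deterministic algorithm finds an assignment whose position from the top is between r and (1+ε)r, in time polynomial in the network size and 1/ε. Otherwise, for every δ > 0, the task is NP-hard even within a factor 2^{n^{1−δ}}, where n is the number of variables. In this second case, assuming the randomized Strong Exponential Time Hypothesis (SETH), time r^{1−δ} times a polynomial in the network size does not suffice, even if any position between r and a quasi-polynomial in r is accepted. Under that hypothesis, Lawler's 1972 enumeration algorithm therefore has the optimal exponent of r for every such Γ with polynomial-time MAP inference. This includes attractive Boolean networks of maximum degree three.

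## 1 Introduction

We study the **r-th order statistics** query of Smith, Rouhani and Gogate [2017]: sort the assignments of a graphical model by probability, and return the one in place r. They showed that the exact query is NP-hard even on models without edges. They also proposed quantization algorithms for approximating it on models of low treewidth.

The attraction of the query is that it might reach deep into the sorted order directly. Whenever maximum-a-posteriori (MAP) inference with evidence is tractable, the method of Lawler [1972] lists the r best assignments at polynomial cost per assignment. A separate algorithm for order statistics is useful only if it beats this linear dependence on r. Uniform sampling does not, because its error is proportional to the total number of assignments. We determine which potentials allow such an improvement.

Listing the best solutions has been studied extensively [Eppstein, 2014; Flerova *et al.*, 2016; Eppstein and Kurz, 2017]. Kwisthout [2008] proved that exact selection is P^PP-complete. That result does not address approximation or the exponent of r. On tree-like structures, approximation schemes for counting knapsack solutions [Gopalan *et al.*, 2011] extend to threshold counts and quantiles [Abo Khamis *et al.*, 2021; Tziavelis *et al.*, 2023].

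For networks of arbitrary topology with arbitrary univariate potentials, the allowed sets of potentials have been classified for MAP inference [Kolmogorov and Živný, 2013] and for the partition function [Chen *et al.*, 2015]. The second classification has intermediate cases, including attractive Boolean networks, whose approximation is known neither to be tractable nor to be NP-hard. Carlson *et al.* [2022] showed that fixing the magnetization can make such networks NP-hard. We know of no classification for order statistics, and of no lower bound matching Lawler's algorithm.

We give two results. Both concern a fixed finite set Γ of potentials, arbitrary univariate potentials, and arbitrary topology.

**(i) A dichotomy.** We define a decidable property of Γ, called being *decoupled*. If Γ is decoupled, order statistics have a deterministic fully polynomial approximation scheme with relative error in the position (Theorem 3). Otherwise they are NP-hard to approximate within 2^{n^{1−δ}} (Theorem 1). There are no intermediate cases. For strictly positive potentials, the tractable case consists exactly of the independent networks that Smith *et al.* started from.

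**(ii) Optimality of enumeration.** Suppose Γ is not decoupled and randomized SETH holds. For every δ > 0 there is c > 0 such that no algorithm running in time r^{1−δ}·poly(size) can return an assignment with position between r and r·2^{2^{(log r)^c}} (Theorem 2). Thus finding any assignment between places r and r^{100} is essentially as expensive as listing the first r.

The main difficulty is in (ii). The reduction must turn a formula on N variables into a very large gap in a count, while keeping the count at 2^{N+o(N)} when the formula is unsatisfiable. Even a constant-factor increase in witness length would lose the exponent. We show that o(N) bits of advice make a witness locally checkable in a way that survives the erasure of many of its blocks.

## 2 Preliminaries and Notation

Fix a finite domain Σ with q = |Σ| ≥ 2. A *language* Γ is a finite set of functions from powers of Σ to the non-negative rationals. A *Γ-network* M has variables X₁, …, X_n with values in Σ and a list of potentials. Each potential is either a member of Γ applied to distinct variables, or an arbitrary non-negative rational univariate function. The encoding length of M is |M|.

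The *weight* w(ω) of an assignment ω is the product of the potentials at ω. Normalization does not change the order of assignments, so we work with weights. The *support* is the set of assignments of positive weight. For variables X and Y, the *max-marginal* m(a,b) is the largest weight of an assignment with X = a and Y = b.

Logarithms have base 2. Integers are written in binary. Constants may depend on Γ.

### 2.1 Approximate r-Order Statistics Queries

Let C(τ) be the number of assignments of weight at least τ. We count positions from the most probable assignment, as Lawler's algorithm does, whereas Smith *et al.* count from the least probable one.

**Definition.** An assignment ω *has position* ρ if |{ω′ : w(ω′) > w(ω)}| < ρ ≤ C(w(ω)). Thus ties may be broken in any way. For a *slack* K ≥ 1, we consider two queries, with 1 ≤ r ≤ qⁿ.

- *K-selection:* given M and r, return an assignment that has a position in [r, Kr].
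- *K-ranking:* given M, ω and r, answer "low" if C(w(ω)) < r and "high" if C(w(ω)) ≥ Kr. Otherwise either answer is allowed.

One selection call solves ranking. Let ω′ be the selected assignment. If C(w(ω)) < r, then w(ω′) < w(ω). If C(w(ω)) ≥ Kr, then w(ω′) ≥ w(ω). It is therefore enough to prove lower bounds for ranking.

Randomized algorithms must succeed with probability at least 2/3. *Randomized SETH* (cf. [Impagliazzo and Paturi, 2001]) states that for every δ > 0 there is k such that k-SAT on N variables has no randomized algorithm running in time O(2^{(1−δ)N}).

### 2.2 Decoupled Languages

A *restriction* of a potential confines each argument to a subset of Σ and sets all other entries to zero. Two arguments of a function are *linked* if the projection of its support onto them is not a Cartesian product. The connected components of the resulting graph are the *link components* of the function.

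A binary relation R is *rectangular* if (a,b), (a,b′), (a′,b) ∈ R implies (a′,b′) ∈ R. Equivalently, any two of the neighborhoods R(a) = {b : (a,b) ∈ R} are equal or disjoint. This notion is standard in counting constraint satisfaction [Bulatov and Dalmau, 2007]. For U ⊆ Σ, put

$$R\circ_U R'=\{(a,c): (a,b)\in R \text{ and } (b,c)\in R' \text{ for some } b\in U\}.$$

Take the supports of all restrictions of members of Γ, and project them onto all ordered pairs of distinct arguments. Let 𝓡(Γ) be the closure of these relations under the operations ∘_U.

**Definition.** Γ is *decoupled* if both of the following hold. Otherwise it is *coupled*.

- **(D1)** Every relation in 𝓡(Γ) is rectangular.
- **(D2)** Every nonzero restriction of a member of Γ is a product of functions of its link components.

There are finitely many restrictions and finitely many binary relations on Σ, so both conditions are decidable.

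A strictly positive language has no links. It is therefore decoupled exactly when each of its members is a product of univariate functions. Zero entries allow more examples. Any set of indicators of permutations of Σ is decoupled, and so is the indicator of a single equivalence relation. In contrast, Boolean implication violates (D1), and parity on three Boolean variables violates (D2).

## 3 Computational Complexity of r-Order Statistics for Coupled Languages

**Theorem 1.** *Let Γ be coupled and 0 < δ < 1. For K = 2^{n^{1−δ}}, both K-ranking and K-selection are NP-hard on Γ-networks.*

Both of our lower bounds use the following encoding. Hypergraphs may have repeated edges, and all edges are nonempty. For a set S of nodes, let e(S) be the number of edges contained in S.

**Lemma 1.** *Let Γ be coupled. Given a hypergraph on V and an integer 1 ≤ t ≤ |V|, one can construct in polynomial time a Γ-network and an assignment ω with*

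$$C(w(\omega))=\sum_{S\subseteq V,\ |S|\le t}2^{e(S)}. \tag{1}$$

*The number of variables is linear in |V| plus the total size of the edges.*

*Proof of Theorem 1.* We combine the reduction from Clique to precedence-constrained knapsack [Johnson and Niemi, 1983] with the usual replication argument for approximate counting [Jerrum *et al.*, 1986].

Take a graph on ν vertices and a clique size t with 2 ≤ t ≤ ν. Repeat each edge L = ν^{⌈3/δ⌉} times and apply Lemma 1. Set

$$r=2^{\nu+1+L\left(\binom t2-1\right)}.$$

We may assume that the graph has at least t(t−1)/2 edges, so that r ≤ qⁿ. If there is no t-clique, the sum (1) is less than r. If there is one, the sum is at least 2^{L−ν−1}r. Since n = O(ν²L), we have n^{1−δ} = O(L/ν). This is at most L − ν − 1 for large ν. Hence K-ranking decides Clique. □

We prove Lemma 1 from two propositions. A *witness* is a Γ-network with distinct variables X, Y and values a ≠ a′, b ≠ b′, whose 2×2 matrix of max-marginals on {a,a′} × {b,b′} has nonzero determinant and at most one zero entry. This is a max-product analogue of the failure of weak log-modularity in [Chen *et al.*, 2015].

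**Proposition 1.** *Every coupled language has a witness.*

*Proof.* Assume that Γ has no witness. We verify (D1) and (D2).

Each relation in 𝓡(Γ) is the projection of the support of a Γ-network onto two distinct variables. Indeed, to realize R ∘_U R′, join two such networks at one variable and confine that variable to U. A non-rectangular relation would give a 2×2 matrix of max-marginals with exactly one zero, and such a matrix has nonzero determinant. So (D1) holds.

Let ψ be a nonzero restriction of a member of Γ, and let i, j be unlinked arguments. Choose two values of i and two values of j that occur in the support. After multiplying ψ by any strictly positive univariate potentials, all four max-marginals are positive. Their determinant must then vanish. The determinant is continuous in the univariate potentials, so we obtain:

> (∗) The determinant still vanishes after all arguments are confined to arbitrary subsets of Σ.

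Write an assignment as (x,y), where x assigns one link component and y assigns the other arguments. We claim that whenever ψ(x,y) and ψ(x′,y′) are positive,

$$\psi(x,y)\,\psi(x',y')=\psi(x,y')\,\psi(x',y). \tag{2}$$

We use induction on the Hamming distance between (x,y) and (x′,y′). The claim is trivial if x = x′ or y = y′. Otherwise, confine each argument to the values it takes in these two assignments. Call the resulting set of assignments the *box*.

Suppose first that every positive assignment in the box lies in {x,x′} × {y,y′}. Choose an argument i where x and x′ differ, and an argument j where y and y′ differ. These are unlinked. Their four max-marginals over the box are the four numbers in (2), so (∗) gives (2).

Otherwise the box contains a positive assignment (x″,y″) with y″ ∉ {y,y′}, or symmetrically with x″ ∉ {x,x′}. Consider the first case. The induction hypothesis applies to (x″,y″) paired with either original assignment. It shows that ψ(x,y″) and ψ(x′,y″) are positive. It then also gives

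$$\psi(x,y)\psi(x',y'')=\psi(x,y'')\psi(x',y),\qquad \psi(x,y'')\psi(x',y')=\psi(x,y')\psi(x',y'').$$

Multiplying these equations and cancelling the two positive terms proves (2).

So all 2×2 minors of the matrix ψ(x,y) vanish, and ψ is a function of x times a function of y. This holds for every link component, which gives (D2). □

**Proposition 2.** *Let Γ be coupled. There is a Γ-network G with terminals X, Y, a naming of two values of each terminal as 0 and 1, and a rational θ ∈ (0,1) with the following property. For each of (X,Y) = (0,0), (1,0), (1,1), exactly one extension has weight 1. Every other assignment has weight at most θ.*

*Proof.* Take a witness and confine its terminals to the chosen values. Name these values so that

$$m(0,0)\,m(1,1)>m(0,1)\,m(1,0). \tag{3}$$

Both diagonal entries are then positive, and so is at least one off-diagonal entry. By exchanging the names at both terminals if necessary, we may assume m(1,0) > 0.

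Give the non-terminal variables rational univariate potentials close to 1. Choose them so that distinct positive assignments with the same terminal values have distinct weights. This requires avoiding only finitely many proper algebraic hypersurfaces. A small enough perturbation preserves (3).

Finally, multiply by a potential on X with values (1/m(0,0), 1/m(1,0)), and by a potential on Y with values (1, m(1,0)/m(1,1)). The three required max-marginals become 1, and each is attained once. By (3), the fourth is less than 1. Choose θ < 1 to bound the finitely many remaining weights. □

*Proof of Lemma 1.* Create a variable X_v for each node and a variable Y_f for each edge f. Confine each of them to the two named values of the corresponding terminal. For each incidence v ∈ f, attach a fresh copy of G to X_v and Y_f. Give each X_v the potential with values (1, λ), where λ = 1 − (1−θ)/(2t). Then λᵗ ≥ (1+θ)/2 > θ.

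An assignment has weight at least λᵗ exactly when every copy of G has weight 1 and the set S = {v : X_v = 1} has at most t elements. Given S, this forces Y_f = 0 when f ⊄ S and leaves Y_f free when f ⊆ S. The non-terminal variables are then determined. So C(λᵗ) equals the right side of (1).

For ω, choose any S of size t, set all Y_f to 0, and use the weight-1 extensions. □

## 4 Optimality of Enumeration

For c > 0, define

$$K_c(r)=2^{2^{(\log r)^c}}.$$

For large r, this exceeds every polynomial and every quasi-polynomial in r.

**Theorem 2.** *Assume randomized SETH, and let Γ be coupled. For every 0 < δ < 1 there is c > 0 such that no randomized algorithm solves K_c(r)-ranking, or K_c(r)-selection, on Γ-networks for all sufficiently large r in time r^{1−δ}|M|^{O(1)}.*

The theorem follows from the next lemma. Asymptotic notation in this section refers to N → ∞ with k fixed. Put B = ⌈N/√(log N)⌉.

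**Lemma 2.** *Fix k ≥ 2. There is a randomized algorithm that, given a k-CNF formula on N variables, outputs in time 2^{o(N)} a list of hypergraphs on a common node set V and an integer t ≤ |V|. These satisfy |V| ≥ 2^{√N} and (|V|+1)ᵗ = 2^{N+o(N)}. With probability 1 − o(1), the following hold.*

*(a) If the formula is satisfiable, some listed hypergraph has a set S of t nodes with e(S) ≥ 2^{N^{1/(50k)}}.*

*(b) If the formula is unsatisfiable, then e(S) < B for every listed hypergraph and every set S of at most t nodes.*

*Proof of Theorem 2.* Suppose that such a ranking algorithm exists for c = 1/(52k), where k ≥ 2 is chosen so that k-SAT has no randomized O(2^{(1−δ/2)N}) algorithm. Given a formula, apply Lemma 2, and apply Lemma 1 to each listed hypergraph. Each resulting network has size 2^{o(N)}. Set

$$r=2^B(|V|+1)^t=2^{N+o(N)}.$$

Since |V| ≥ 2^{√N}, we have r ≤ qⁿ for large N.

There are at most (|V|+1)ᵗ sets of at most t nodes. In case (b), therefore, every network has C(w(ω)) < r. In case (a), some network has

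$$\log C(w(\omega))\ \ge\ 2^{N^{1/(50k)}}\ \ge\ \log r+2^{(\log r)^c}$$

for large N. That is, C(w(ω)) ≥ rK_c(r).

Run the ranking algorithm Θ(N) times on each network and take the majority answer. Accept if some majority answer is "high". This decides satisfiability with probability 1 − o(1), in time

$$2^{o(N)}\,r^{1-\delta}=2^{(1-\delta)N+o(N)},$$

contrary to the choice of k. Selection is covered by Section 2.1. □

It remains to prove Lemma 2. Guessing short advice within a SETH reduction is an idea of Abboud *et al.* [2017]. Our checks resemble the tensor-code checks in interactive proofs of nearly witness length [Ron-Zewi and Rothblum, 2020]. Here no interaction and no code membership test are needed, because we only have to recover from erasures.

**Arithmetization.** Set

$$D=2k,\qquad t=\lceil N^{1/(4D)}\rceil,\qquad h=\lfloor t^{1/3}\rfloor,\qquad b=\lceil N/t\rceil.$$

Delete repeated clauses, and pad the formula to tb variables. Read the literals of a variable x as x and 1 − x. Define

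$$P(z)=\sum_{\text{clauses}}\ \prod_{\text{literals }\ell\text{ of the clause}}(1-\ell)^2\ +\sum_{\text{variables }x}(x^2-x)^2 .$$

This is a sum of squares. Its *real* zeros are exactly the satisfying Boolean assignments. It has degree at most D and integer coefficients, whose absolute values sum to some Λ = N^{O(1)}.

Split z into blocks z₁, …, z_t of length b, and write z̄_j = (1, z_j). Each monomial of P is a product of exactly D coordinates of these vectors, using the leading 1 of z̄₁ as padding. Grouping monomials by the blocks that they use gives

$$P(z)=\sum_{a\in[t]^D}A_a(\bar z_{a_1},\dots,\bar z_{a_D}), \tag{4}$$

where each A_a is a D-linear form on ℝ^{b+1} with integer coefficients. On Boolean vectors, each A_a has absolute value at most Λ.

**Advice.** Let g₁, …, g_t be the standard basis of ℝᵗ. For 1 ≤ s ≤ h, put

$$g_{t+s}=(1^{s-1},2^{s-1},\dots,t^{s-1}).$$

Write I = {t+1, …, t+h}. For every J ⊆ [t] of size t − h, the vectors g_i with i ∈ J ∪ I form a basis of ℝᵗ. This is because the h×h Vandermonde matrix on the coordinates outside J is invertible.

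**Definition.** An *advice* consists of:

1. vectors v_i ∈ {0, …, tʰ}^{b+1} for i ∈ I, where the first coordinate of v_i is the sum of the coordinates of g_i;
2. D-linear forms T_a on ℝᵗ for a ∈ [t]^D, with integer coefficients in [−Λ, Λ], such that

$$\sum_{a\in[t]^D}T_a(g_{a_1},\dots,g_{a_D})=0. \tag{5}$$

The vectors take O(h²b log t) = o(N) bits. The forms take O(t^{2D} log N) = O(√N log N) bits. So all advices can be listed in time 2^{o(N)}.

**Consistent sets.** Let V = [t] × {0,1}ᵇ. A node (j, z_j) proposes the value z_j for block j. Fix an advice.

**Definition.** A set of nodes is *consistent* if it has the form {(j, z_j) : j ∈ J}, with one node for each j ∈ J, and the following holds with v_j = z̄_j for j ∈ J:

$$A_a(v_{i_1},\dots,v_{i_D})=T_a(g_{i_1},\dots,g_{i_D})\quad\text{for all }a\in[t]^D\text{ and }i_1,\dots,i_D\in J\cup I. \tag{6}$$

Consistency can be tested in time polynomial in N. Subsets of consistent sets are consistent. Every inconsistent set has an inconsistent subset of at most D nodes.

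**Proposition 3.** *If the formula is satisfiable, some advice has a consistent set of t nodes. If some advice has a consistent set of t − h nodes, the formula is satisfiable.*

*Proof.* Given a satisfying assignment z, let Z : ℝᵗ → ℝ^{b+1} be the linear map with Zg_j = z̄_j for j ∈ [t]. Put v_i = Zg_i for i ∈ I, and

$$T_a(u_1,\dots,u_D)=A_a(Zu_1,\dots,Zu_D). \tag{7}$$

All entries lie in the required ranges, and the first coordinates are as prescribed. Equation (5) follows from (4). The t nodes (j, z_j) are consistent with this advice.

Conversely, take a consistent set with |J| = t − h. Define a linear map Z by setting Zg_i = v_i on the basis indexed by J ∪ I. By (6), equation (7) holds whenever u₁, …, u_D belong to this basis. By multilinearity, it holds everywhere.

On the same basis, the first coordinate of Zu is the sum of the coordinates of u. By linearity, this also holds everywhere. Hence Zg_j = (1, z_j) for *every* j ∈ [t], with real vectors z_j. Equations (4), (7) and (5) now give P(z) = 0. So z is a satisfying Boolean assignment. □

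We next turn the gap between t and t − h into a gap in density. The argument is in the style of birthday repetition [Aaronson *et al.*, 2014; Manurangsi, 2017]. Set

$$d=\lceil t\,h^{-1/(2D)}\rceil,\qquad \sigma=(t+1)\exp(-\sqrt h/D).$$

For large N we have √t ≤ d ≤ t/2, and d = o(t).

**Proposition 4.** *Suppose the formula is unsatisfiable. For every advice and every set S of t nodes, at most a fraction σ of the d-element subsets of S are consistent.*

*Proof.* We may assume that the empty set is consistent, since otherwise no set is. Start with S. While at least t − h nodes remain, they are inconsistent by Proposition 3, so we can remove an inconsistent subset of at most D nodes. This produces at least h/D disjoint inconsistent subsets.

Keep each node of S independently with probability γ = d/t. Each of the disjoint subsets is kept in full with probability at least γ^D ≥ h^{−1/2}. The kept set is therefore consistent with probability at most exp(−√h/D).

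The kept set has size exactly d with probability at least 1/(t+1), because d is a mode of its binomial size distribution. Conditioned on that event, it is a uniform d-element subset of S. □

*Proof of Lemma 2.* We finish with a random sparsification, as in [Berman and Schnitger, 1992]. Put

$$E=2^{\lceil N^{1/(25D)}\rceil+1}.$$

Since √h = Θ(N^{1/(24D)}), we have 2σE ≤ 1 for large N. Also, $\binom td\ge 2^d\ge E$ for large N. We can therefore choose π ≤ 1, a power of 1/2, with

$$E\le\pi\binom td<2E.$$

For each advice, form a hypergraph on V by including each consistent d-element set independently with probability π.

There are 2^{o(N)} advices. For each one we examine at most |V|^d = 2^{d(b+log t)} = 2^{o(N)} sets. This gives the running time. The bounds on |V| and (|V|+1)ᵗ follow from |V| = t2ᵇ.

For (a), take the advice and the set S from the first part of Proposition 3. All d-element subsets of S are consistent. So e(S) is binomial with mean at least E. By Chebyshev's inequality, e(S) ≥ E/2 ≥ 2^{N^{1/(50k)}} with probability at least 1 − 4/E.

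For (b), it is enough to consider sets of exactly t nodes. Fix such a set S and an advice. Proposition 4 and a union bound over the choices of B edges give

$$\Pr[e(S)\ge B]\ \le\ \frac{\left(\pi\sigma\binom td\right)^B}{B!}\ \le\ \frac1{B!}\ =\ 2^{-\Omega(N\sqrt{\log N})}.$$

There are only 2^{N+o(N)} choices of S and the advice. A second union bound proves (b). □

If MAP inference on Γ-networks takes polynomial time, Lawler's algorithm solves exact selection in time r|M|^{O(1)}. For coupled Γ, Theorem 2 then says that its exponent of r is optimal under randomized SETH. The main example is the class of attractive Boolean networks, where MAP inference is a minimum cut computation [Greig *et al.*, 1989]. In that case the lower bounds hold on very simple instances.

**Corollary 1.** *Fix a rational β > 1, and let φ(x,y) equal β if x = y and 1 otherwise. Theorems 1 and 2 hold for Boolean networks of maximum degree three in which every edge has potential φ and all univariate potentials are positive.*

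*Proof.* A single edge is a witness. Proposition 2 turns it into a gadget with positive univariate potentials and weights 1, 1, 1, β^{−2}. Take θ = 1/β.

In Lemma 1, replace each variable by a path of copies, one for each incident gadget. Keep isolated variables as they are. Give the path edges the potential φ/β, absorbing the constants into univariate potentials. Put the potential (1, λ) on just one copy of each X_v.

An assignment of weight at least λᵗ must be constant on each path. So (1) is unchanged, as is the linear bound on the number of variables. □

For β = 3/2, the total influence of the neighbors on any variable is at most 3/5. These networks therefore satisfy Dobrushin's condition, and Gibbs sampling mixes rapidly (see [Hayes, 2006]). So order statistics can be inapproximable even when MAP inference, enumeration and sampling are all easy.

The proof also covers the ordering of directed source–sink cuts by capacity, with cuts regarded as vertex sets. These can be listed with polynomial delay [Vazirani and Yannakakis, 1992]. Create a vertex for each node and each edge of the hypergraph. Give each node a unit-capacity arc to the sink. Give each edge arcs of capacity t+1 to its nodes. The number of cuts of capacity at most t is again (1).

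## 5 Estimating Arbitrary Ranks for Decoupled Languages

For a decoupled language, we show that AND/OR search [Dechter and Mateescu, 2007] with arc consistency has depth less than q, whatever the treewidth. We then evaluate the search tree using rank summaries.

A *factor* is either a univariate potential or a positive multiple of a restriction of a member of Γ. In the second case, arguments confined to a single value may be dropped from the scope.

By (D2), every nonzero factor is a product of factors, one for each link component. To obtain the factor of a component, fix all other arguments at a tuple in the support. Then rescale one of the resulting factors.

Enforcing *arc consistency* means repeatedly deleting a value of a variable if some factor containing that variable has no positive entry with that value within the current domains.

**Algorithm 1** Compile

```
Input:  variables, their current domains, and factors on them
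Output: the support, as an expression of disjoint unions and products
1: enforce arc consistency and restrict the factors to the domains
2: if a domain is empty then return the empty set
3: split each factor into the factors of its link components
4: form the graph joining two variables if they are linked in some factor
5: for each connected component J of this graph do
6:     choose a variable X in J
7:     if J = {X} then
8:         E_J = union over a in dom(X) of the leaf "X = a",
                 weighted by the product of the factors on X
9:     else
10:        E_J = union over a in dom(X) of
                 Compile(J with dom(X) = {a}, the factors inside J)
11: return the product of the expressions E_J
```

After line 3, each factor lies inside one component. So the output represents every positive assignment exactly once, and the weight of an assignment is the product of the weights of its leaves.

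**Lemma 3.** *If Γ is decoupled, Algorithm 1 runs in polynomial time, and its output has at most q^q·n leaves.*

*Proof.* We show that in each call from line 10, arc consistency leaves *every* variable of J with a strictly smaller domain. This holds for X, because a linked variable has at least two values.

For another variable Y ∈ J, take a path X = Y₀, Y₁, …, Y_ℓ = Y in the graph of line 4. Let R_i be the projected support of a factor linking Y_{i−1} and Y_i. Let Q_i be the composition of R₁, …, R_i.

All these relations belong to 𝓡(Γ), so they are rectangular. By arc consistency, each of them projects onto the whole current domain at both ends. Call such a relation *full* if it is the product of these two domains. No R_i is full.

We show by induction that no Q_i is full. Suppose that Q_{i−1} is not full. By rectangularity, there are values a, a′ of X with disjoint neighborhoods A, A′ in the domain of Y_{i−1}. Likewise, there are values c, c′ of Y_i with disjoint R_i-neighborhoods F, F′ in that domain.

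If Q_i were full, we could form a set U with one element from each of A ∩ F, A ∩ F′ and A′ ∩ F. No element of U lies in A′ ∩ F′. Then Q_{i−1} ∘_U R_i would contain (a,c), (a,c′) and (a′,c), but not (a′,c′). This contradicts (D1).

Thus Q_ℓ is not full. Its neighborhoods are nonempty and pairwise equal or disjoint, so each is a proper subset of the domain of Y. Once X is set to a value a, arc consistency along the path confines Y to Q_ℓ(a). This proves the claim.

It follows that the recursion has depth at most q − 1. The calls containing any given variable form a tree with branching at most q. So that variable occurs in at most q^q leaves. Each call does polynomial work apart from its recursive calls. □

Smith *et al.* group assignments by quantized weight. To control relative error, we group them by cumulative count instead. This is the standard method for counting knapsack solutions [Gopalan *et al.*, 2011], and we include the details for completeness.

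**Definition.** Let 𝒜 be a set of partial assignments with positive weights. Let C_𝒜(τ) count those of weight at least τ. An *α-summary* of 𝒜 is a list of members ω_i of 𝒜 with positive integer multiplicities c_i, summing to |𝒜|, such that for all τ,

$$C_{\mathcal A}(\tau)/\alpha\ \le\ \widehat C(\tau):=\sum_{i:\,w(\omega_i)\ge\tau}c_i\ \le\ C_{\mathcal A}(\tau). \tag{8}$$

**Union Operator.** Concatenating an α-summary and an α′-summary of disjoint sets gives a max(α,α′)-summary of their union.

**Product Operator.** For sets on disjoint variables, form all pairs of entries, multiplying their weights and their multiplicities. This gives an αα′-summary of the product. To see this, fix an element on one side, apply (8) to the other side with τ divided by the weight of that element, and sum. Then do the same with the sides exchanged.

**Algorithm 2** Compress

```
Input:  a summary and a precision η > 0
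Output: a shorter summary
1: sort the entries by non-increasing weight; let s_i = c_1 + ... + c_i
2: keep the first entry
3: scanning forward, keep entry i if it is the last entry, or if
       s_i > (1 + η) s_j, where j is the previously kept entry
4: add the multiplicity of each discarded entry to the next kept entry
```

Algorithm 2 preserves the cumulative count at every kept entry. If the entries of weight at least τ were 1, …, i, then the new value of Ĉ(τ) is s_j, where j is the last kept index not exceeding i. We have s_j ≤ s_i ≤ (1+η)s_j. So an α-summary becomes an α(1+η)-summary. For η ≤ 1, it has O(n/η) entries.

**Theorem 3.** *Let Γ be decoupled. Given a Γ-network M and 0 < ε ≤ 1, a deterministic algorithm computes a (1+ε)-summary of the support and solves (1+ε)-selection for any given r. Its running time is polynomial in |M| and 1/ε.*

*Proof.* Run Algorithm 1 and prune empty subexpressions. Write the result as a binary tree with at most s = q^q·n operations. Evaluate it from the leaves, compressing after each operation with η = ε/(2s). The final approximation factor is at most (1+η)ˢ ≤ 1 + ε. All lists have polynomial length, and all weights are rationals of polynomial bit length.

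The summary gives the size of the support exactly. If r exceeds it, then some potential has a zero entry. Any assignment using that entry has position r.

Otherwise, sort the summary by non-increasing weight. Return the first entry ω_i whose cumulative count is at least r. By (8), C(w(ω_i)) ≥ r. Let u be the number of assignments strictly heavier than ω_i. Applying (8) just above w(ω_i) gives u ≤ (1+ε)(r−1). Hence max(r, u+1) is a position of ω_i, and it lies in [r, (1+ε)r]. □

The same algorithm handles ranks counted from the least probable assignment. Replace the leaf weights by their reciprocals, and add the exactly known number of zero-weight assignments.

## 6 Conclusion

We have classified approximate order statistics for every finite language of non-negative rational potentials, on networks with arbitrary topology and arbitrary univariate potentials. For decoupled languages, any position can be reached in polynomial time with arbitrarily small relative error. For all other languages the problem is NP-hard. Under randomized SETH, these languages also admit no improvement on the linear exponent of r, even with quasi-polynomial slack.

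The lower bounds use the freedom to choose both the graph and the univariate potentials. They do not settle the problem on particular graph families such as grids, or when the univariate potentials are restricted.
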